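\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\renewcommand{\hat}{\widehat}
\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the convergence rate for low-rank and diagonal precision matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textit{Key words and phrases:} Eckart--Young theorem; exchange argument; factor analysis; oracle inequality; precision matrix; rank penalty.

\begin{abstract}
Wu, Qin and Zhu obtained a Frobenius-norm convergence rate for the rank-penalized likelihood estimator of a precision matrix with a low-rank and a diagonal component. We give a simpler proof of their theorem. It consists of one Taylor expansion, supported by two elementary observations. The Eckart--Young theorem, applied to the \emph{diagonal} component, controls the linear term. Exchanging one fitted factor for another shows that the estimator is bounded, which controls the quadratic term. Two further lemmas cover the cases in which the rate does not tend to zero, so the theorem is proved as stated, with no added restriction on the dimension, the rank or the penalty.
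\end{abstract}

\section{INTRODUCTION}

\subsection{Brief review}

In a factor model, the precision matrix has the form $D-L$, with $D$ diagonal and $L$ of low rank. Related decompositions have been estimated by convex programs, under assumptions that keep the low-rank part from concentrating on a few entries \citep{CPW,ANW}. \citet{WQZ}, henceforth WQZ, made no such assumption. They penalized the Gaussian likelihood by a function of $\rank(L)$, and their main theorem gives the Frobenius rate $\{\max(r_0,\log p)\,p/n\}^{1/2}$ for true rank $r_0$, dimension $p$ and sample size $n$. We know of no other proof of this result. Our numbering and comments refer to the arXiv version of WQZ, the only one we have examined.

Their proof adapts the localization argument of \citet{RBLZ}. It is run once for ranks above $r_0$ and once for ranks below $r_0$, and a third expansion of the likelihood then deals with the penalty. Underneath lie two difficulties.

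The first is that $D$ and $L$ can be large while $D-L$ is small. WQZ had the idea of decomposing the error afresh, at the price of a larger rank, so that its two parts cannot cancel. They achieved this by counting the diagonally dominant columns of a low-rank matrix (their Lemmas 2 and 3). \citet{MMW} used a related structural fact in masked low-rank approximation.

The second is that the log-determinant loses its curvature at large matrices, so the estimator has to be bounded in operator norm. Work on factor analysis often imposes such a bound as a constraint \citep[e.g.,][]{KM}. WQZ argued for it by differentiating eigenvalues and eigenvectors (their Lemma 1).

\subsection{Summary of this paper}

We settle the first difficulty in a few lines with the Eckart--Young theorem (Lemma~\ref{lem:split}), and the second by comparing the estimator with an explicit competitor (Lemma~\ref{lem:bounded}). One Taylor expansion then yields a two-sided inequality that holds at every rank. The main theorem follows by comparing the penalized objective at the estimator and at the truth, as \citet{BSW} did for reduced-rank regression. No localization, column counting or eigenvector calculus is needed, and no result of WQZ is used.

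Section~\ref{sec:model} gives the model and the classical facts that we quote. Section~\ref{sec:fixed} states the two-sided inequality and Section~\ref{sec:penalty} the main theorem. The appendix contains the proofs of the theorems, followed by the lemmas.

\section{THE LOW-RANK AND DIAGONAL MODEL}
\label{sec:model}

\subsection{Notations}

The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The determinant of $A$ is $|A|$, and $\diag(A)$ is its diagonal part. We write $A\preceq B$ when $B-A$ is positive semi-definite. For vectors, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th coordinate vector. Let
\[
\mathbf{F}^r=\{\Theta=D-L \mid \Theta\succ0,\ D\text{ diagonal},\ L\succeq0,\ \rank(L)\le r\}.
\]
Inversion reverses the order $\preceq$, and $\Theta^{-1}-D^{-1}=\Theta^{-1}(D-\Theta)D^{-1}$ has the same rank as $D-\Theta$. Hence
\begin{equation}
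\label{eq:inverse}
\Theta\in\mathbf{F}^r\iff \Theta^{-1}=\Psi+N\ \text{ with } \Psi\succ0\text{ diagonal},\ N\succeq0,\ \rank(N)\le r.
\end{equation}

\subsection{Problem set-up}

Let $x_1,\ldots,x_n$ be independent $N(0,\Sigma_0)$ vectors of dimension $p=p_n\ge2$, where $n\to\infty$. Put
\[
\Theta_0=\Sigma_0^{-1},\quad S=\frac1n\sum_{i=1}^n x_ix_i^{\T},\quad W=S-\Sigma_0,\quad f(\Theta)=\trace(\Theta S)-\log|\Theta|.
\]
The assumptions of WQZ on the population are the following.

\begin{condition}
\label{C1}
There are constants $c_1,c_2>0$ with $c_1I\preceq\Sigma_0\preceq c_2I$.
\end{condition}

\begin{condition}
\label{C2}
$\Theta_0\in\mathbf{F}^{r_0}$, where $r_0=o(p)$.
\end{condition}

At rank $r$, we measure the approximation error and the sampling error by
\[
d_r=\inf_{\Theta\in\mathbf{F}^r}\|\Theta-\Theta_0\|_F,\qquad \epsilon_r=\{(r+r_0+1)p/n\}^{1/2}.
\]

\subsection{Classical tools}

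We use the following results, together with textbook matrix inequalities that are named where they occur \citep{HJ}.

\begin{itemize}
\item[(T1)] A nearest matrix of rank at most $k$ to $A$, in Frobenius norm, is obtained by keeping the $k$ largest singular values of $A$ \citep{EY}. If $A$ is symmetric and the approximation must be positive semi-definite, one keeps the positive parts of the $k$ largest eigenvalues \citep{Mardia}.
\item[(T2)] Let $Z$ be an $n\times k$ matrix of independent $N(0,1)$ entries, with $k\le n$. With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ are within $k^{1/2}+t$ of $n^{1/2}$ \citep[Theorem II.13]{DS}.
\item[(T3)] For the same $Z$, the determinant $|Z^{\T}Z|$ is distributed as a product of independent $\chi^2_i$ variables, $i=n-k+1,\ldots,n$ \citep[Section 7.5]{Anderson}.
\end{itemize}

We can write $S=\Sigma_0^{1/2}Z^{\T}Z\Sigma_0^{1/2}/n$, and $E\|\diag(W)\|_F^2\le2c_2^2p/n$. For $p\le n$, (T2) and Markov's inequality therefore show that
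\begin{equation}
\label{eq:noise}
\max\{\|W\|_{op},\|\diag(W)\|_F\}\le K(p/n)^{1/2}
\end{equation}
with probability as close to one as we wish, if the constant $K$ is large enough. For a constant $\gamma<1$, (T2) also gives, with probability tending to one,
\begin{equation}
\label{eq:lower}
S\succeq \tfrac14c_1(1-\gamma^{1/2})^2I\qquad\text{if } p\le\gamma n.
\end{equation}

\section{ESTIMATION WITH FIXED RANK}
\label{sec:fixed}

\subsection{A two-sided inequality}

The following statement is deterministic, and it makes no distinction between $r\ge r_0$ and $r<r_0$.

\begin{thm}
\label{thm:fixed}
Assume Conditions \ref{C1} and \ref{C2}, $p\le n$ and \eqref{eq:noise}. Let $\hat\Theta_r=\hat D_r-\hat L_r$ minimize $f$ over $\mathbf{F}^r$, and suppose that $S+\hat D_r^{-1}\succeq\alpha I$ with $\alpha>0$. Then
\begin{equation}
\label{eq:two-sided}
c\|\hat\Theta_r-\Theta_0\|_F^2-C\epsilon_r^2\ \le\ f(\hat\Theta_r)-f(\Theta_0)\ \le\ C(d_r^2+\epsilon_r^2),
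\end{equation}
in which $c,C>0$ depend only on $c_1$, $c_2$, $K$ and $\alpha$.
\end{thm}

On a first reading, the hypothesis involving $\alpha$ can be taken to be $S\succeq\alpha I$. The term $\hat D_r^{-1}$ matters only when $p/n$ approaches one.

\subsection{Discussion}

If $\limsup p/n<1$, then \eqref{eq:noise}, \eqref{eq:lower} and Theorem~\ref{thm:fixed} give
\[
\|\hat\Theta_r-\Theta_0\|_F=O_p(d_r+\epsilon_r),\qquad\text{uniformly in } r.
\]
In this range, the bound contains Theorems 1 and 2 of WQZ and removes the logarithm from the first. Their proofs use $S\succeq(c_1/2)I$, so they too require $\limsup p/n<1$.

\begin{remark}
Some restriction is necessary when the rank is fixed. If $\Sigma_0=I$ and $r=p=n$, then $\hat\Theta_r=S^{-1}$. Its first diagonal entry is distributed as $n/\chi_1^2$, whereas $\epsilon_r$ is of order $n^{1/2}$. The penalized estimator needs no such restriction.
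\end{remark}

\section{ESTIMATION WITH RANK PENALTY}
\label{sec:penalty}

\subsection{The main theorem}

For a non-decreasing real-valued function $\tau$, which may depend on $n$, consider the problem
\begin{equation}
\label{eq:penalized}
\text{minimize } f(\Theta)+\tau\{\rank(L)\}\quad\text{subject to}\quad \Theta=D-L\succ0,\ L\succeq0,\ D\text{ diagonal}.
\end{equation}
Let
\[
m=\max(r_0,\log p),\qquad \rho=(mp/n)^{1/2}.
\]
Thus $\rho$ is the rate that WQZ write as $\max(a_{n,p,r_0},b_{n,p})$. Their two conditions on the penalty are as follows, with limits taken along any sequence of pairs $(n,r)$ in which $n\to\infty$.

\begin{condition}
\label{C3}
If $r<r_0$ and $d_r/\rho\to\infty$, then $\tau(r_0)-\tau(r)=o(d_r^2)$.
\end{condition}

\begin{condition}
\label{C4}
If $r>r_0$ and $r/m\to\infty$, then $rp/n=o\{\tau(r)-\tau(r_0)\}$.
\end{condition}

\begin{thm}[Theorem 3 of WQZ]
\label{thm:main}
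Under Conditions \ref{C1}--\ref{C4}, any solution $\hat\Theta$ of \eqref{eq:penalized} satisfies
\[
\|\hat\Theta-\Theta_0\|_F=O_p(\rho).
\]
\end{thm}

As in WQZ, existence of a solution is not asserted. The bound holds simultaneously for all solutions.

\subsection{Discussion}

Theorem~\ref{thm:main} asserts consistency when $\rho\to0$, and in that case the proof needs only Lemmas~\ref{lem:split} and~\ref{lem:bounded}. Indeed, the upper bound in \eqref{eq:two-sided} is used only when $d_r=O(\rho)$, and Lemma~\ref{lem:approx} is unnecessary for matrices close to $\Theta_0$. Lemma~\ref{lem:edge} concerns only $p>n/2$. These last two lemmas cover cases that the statement of WQZ includes but their proof does not, since that proof uses $S\succeq(c_1/2)I$ and, in their Theorem 2, $d_r\to0$.

\begin{remark}
Lemma~\ref{lem:bounded} also closes a gap. The proof of Lemma 1 of WQZ ends by choosing a diagonal perturbation on which two linear forms vanish and a third is negative. This requires the third form to lie outside the span of the other two, which is not shown.
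\end{remark}

\begin{remark}
Our proof works unchanged for any sequence $m$ with $\max(r_0,1)\le m=o(p)$, provided Conditions \ref{C3} and \ref{C4} hold for that $m$. For $m=\max(r_0,1)$ the rate has no logarithm.
\end{remark}

\section{CONCLUSION}

We have derived the rate of WQZ from a single two-sided inequality for the likelihood. The cancellation between the two components is handled by truncating the diagonal one, and the loss of curvature is excluded by exchanging one factor. When $\limsup p/n<1$, normality enters only through \eqref{eq:noise} and a constant lower bound on the eigenvalues of $S$, so the proof applies to any distribution with these two properties. The exchange argument relies on global optimality. It says nothing about the local minimizers that a descent algorithm may return.

\appendix
\section*{APPENDIX}

\subsection*{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
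Let $\Theta\in\mathbf{F}^r$ and $\Delta=\Theta-\Theta_0$. By Taylor's theorem, for some $\bar\Theta$ on the segment from $\Theta_0$ to $\Theta$,
\begin{equation}
\label{eq:taylor}
f(\Theta)-f(\Theta_0)=\trace(\Delta W)+\tfrac12\trace(\bar\Theta^{-1}\Delta\bar\Theta^{-1}\Delta).
\end{equation}
The last trace lies between $\|\Delta\|_F^2/\lambda_{\max}^2(\bar\Theta)$ and $\|\Delta\|_F^2/\lambda_{\min}^2(\bar\Theta)$. Since $\Delta$ is a diagonal matrix plus a matrix of rank at most $r+r_0$, Lemma~\ref{lem:split} and \eqref{eq:noise} give $|\trace(\Delta W)|\le3K\epsilon_r\|\Delta\|_F$.

For the lower bound, take $\Theta=\hat\Theta_r$. Lemma~\ref{lem:bounded}, with $\beta=c_2+K$, and Condition~\ref{C1} bound $\lambda_{\max}(\bar\Theta)$ by a constant $\Lambda$. Hence
\[
f(\hat\Theta_r)-f(\Theta_0)\ge\frac{\|\Delta\|_F^2}{2\Lambda^2}-3K\epsilon_r\|\Delta\|_F\ge\frac{\|\Delta\|_F^2}{4\Lambda^2}-9K^2\Lambda^2\epsilon_r^2.
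\]

For the upper bound, take any $\Theta\in\mathbf{F}^r$ and apply \eqref{eq:taylor} to the matrix $\Theta'$ of Lemma~\ref{lem:approx}. Now $\lambda_{\min}(\bar\Theta)\ge c_1/c_2^2$, so
\[
f(\hat\Theta_r)-f(\Theta_0)\le f(\Theta')-f(\Theta_0)\le C(\|\Theta-\Theta_0\|_F^2+\epsilon_r^2).
\]
Take the infimum over $\Theta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Every positive definite matrix is feasible in \eqref{eq:penalized}. If $p>n$, there is a unit vector $v$ with $Sv=0$, and $f(I+tvv^{\T})\to-\infty$ as $t\to\infty$. There is then no solution, so we may assume $p\le n$.

Let $\hat\Theta=\hat D-\hat L$ be a solution and $\hat r=\rank(\hat L)$. As $\tau$ is non-decreasing, $\hat\Theta$ minimizes $f$ over $\mathbf{F}^{\hat r}$. Fix $\eta>0$. We use \eqref{eq:noise}, together with \eqref{eq:lower} if $p\le n/2$ and Lemma~\ref{lem:edge} otherwise. They provide constants $K$ and $\alpha$ such that, for large $n$, Theorem~\ref{thm:fixed} applies to every solution on an event of probability at least $1-\eta$. We work on this event.

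Optimality gives $f(\hat\Theta)-f(\Theta_0)\le\tau(r_0)-\tau(\hat r)$. Also $\|\hat\Theta-\Theta_0\|_F\ge d_{\hat r}$ and $r_0+1\le3m$. By the lower bound in \eqref{eq:two-sided}, $r=\hat r$ therefore satisfies the non-random inequality
\begin{equation}
\label{eq:rank}
c\,d_r^2+\tau(r)-\tau(r_0)\le C(r+3m)p/n.
\end{equation}
This cannot hold along a sequence with $r/m\to\infty$, by Condition~\ref{C4}. Nor can it hold along a sequence with $d_r/\rho\to\infty$. For then $r<r_0$, the right side is at most $4C\rho^2=o(d_r^2)$, and the left side is $\{c+o(1)\}d_r^2$ by Condition~\ref{C3}.

Hence there is a constant $M$ such that, for large $n$, \eqref{eq:rank} forces $r\le Mm$ and $d_r\le M\rho$. The two sides of \eqref{eq:two-sided} now give
\[
c\|\hat\Theta-\Theta_0\|_F^2\le C(d_{\hat r}^2+2\epsilon_{\hat r}^2)\le C(M^2+2M+6)\rho^2.\qedhere
\]
\end{proof}

\section*{Lemmas and their proofs}

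Lemmas~\ref{lem:split} and~\ref{lem:bounded} control the two terms of \eqref{eq:taylor}. Lemmas~\ref{lem:approx} and~\ref{lem:edge} are needed for Theorem~\ref{thm:main} only when $\rho$ does not tend to zero.

\begin{lemma}
\label{lem:split}
If $\Delta=D+L$, with $D$ diagonal and $\rank(L)\le k$, then
\[
|\trace(\Delta W)|\le\{(8k)^{1/2}\|W\|_{op}+\|\diag(W)\|_F\}\,\|\Delta\|_F.
\]
\end{lemma}

\begin{proof}
Obtain $D'$ from $D$ by setting to zero the $\min(k,p)$ diagonal entries of largest absolute value. By (T1), $\|D'\|_F$ is the distance from $D$ to the matrices of rank at most $k$. One of these is $-L$, so $\|D'\|_F\le\|\Delta\|_F$. Thus $\Delta-D'=L+(D-D')$ has rank at most $2k$ and Frobenius norm at most $2\|\Delta\|_F$, whence $\|\Delta-D'\|_*\le(8k)^{1/2}\|\Delta\|_F$. Finally,
\[
|\trace(\Delta W)|\le\|\Delta-D'\|_*\|W\|_{op}+\|D'\|_F\|\diag(W)\|_F.\qedhere
\]
\end{proof}

\begin{lemma}
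\label{lem:bounded}
Let $\Theta=D-L$ minimize $f$ over $\mathbf{F}^r$. If $S+D^{-1}\succeq\alpha I$ and $S\preceq\beta I$, with $\alpha>0$, then $\|\Theta\|_{op}$ is bounded by a constant that depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
The idea is that one factor can be removed at bounded cost, while using it to halve a very large eigenvalue would gain more than that.

\emph{Step 1: The columns of $\Theta$ are bounded.} We use the classical likelihood condition for the error variances \citep{Joreskog}. Let $y=\Theta e_j$. By \eqref{eq:inverse}, $(\Theta^{-1}+te_je_j^{\T})^{-1}\in\mathbf{F}^r$ for $t\ge0$. The derivative of $f$ along this path at $t=0$ is $\Theta_{jj}-y^{\T}Sy$, and it must be non-negative. As $D^{-1}\preceq\Theta^{-1}$,
\[
\alpha\|y\|^2\le y^{\T}Sy+y^{\T}\Theta^{-1}y\le2\Theta_{jj}\le2\|y\|.
\]
So $\|y\|\le2/\alpha$. If $L_{jj}\le1$ for all $j$, then $\Theta\preceq D\preceq(1+2/\alpha)I$ and we are done. Otherwise, fix $j$ with $L_{jj}>1$.

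\emph{Step 2: Remove a factor.} Let $\theta$ be $\Theta e_j$ with its $j$th entry set to zero, so that $Le_j=L_{jj}e_j-\theta$. Define
\[
\Theta_1=(D-L_{jj}e_je_j^{\T})-\Big(L-\frac{Le_je_j^{\T}L}{L_{jj}}\Big)
=(\Theta-e_j\theta^{\T}-\theta e_j^{\T})+\frac{\theta\theta^{\T}}{L_{jj}}.
\]
The last bracket is $\Theta$ with the off-diagonal entries of row and column $j$ set to zero. It is positive definite, and its determinant is at least $|\Theta|$ by Fischer's inequality. Hence $\Theta_1\succ0$ and $|\Theta_1|\ge|\Theta|$. The second bracket is a Schur complement of $L$, so it is positive semi-definite of rank $\rank(L)-1$. Hence $\Theta_1\in\mathbf{F}^{r-1}$ and $\Theta_1\preceq D$. With $B=4/\alpha+4/\alpha^2$, Step 1 gives
\[
\|\Theta_1-\Theta\|_*\le2\|\theta\|+\|\theta\|^2\le B,\qquad\text{and so}\qquad f(\Theta_1)\le f(\Theta)+\beta B.
\]

\emph{Step 3: Insert a new factor.} Let $\mu$ be the largest eigenvalue of $\Theta_1$, with unit eigenvector $v$. As $D^{-1}\preceq\Theta_1^{-1}$, we have $v^{\T}Sv\ge\alpha-1/\mu$. The matrix $\Theta_2=\Theta_1-\mu vv^{\T}/2$ lies in $\mathbf{F}^r$, so
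\[
f(\Theta)\le f(\Theta_2)=f(\Theta_1)-\frac{\mu}{2}v^{\T}Sv+\log2\le f(\Theta)+\beta B-\frac{\alpha\mu-1}{2}+\log2.
\]
Therefore $\mu\le(2\beta B+3)/\alpha$, and $\|\Theta\|_{op}\le\mu+B$.
\end{proof}

\begin{lemma}
\label{lem:approx}
Under Condition~\ref{C1}, for every $\Theta\in\mathbf{F}^r$ there is a $\Theta'\in\mathbf{F}^r$ with $\Theta'\succeq(c_1/c_2^2)I$ and $\|\Theta'-\Theta_0\|_F\le(c_2/c_1)\|\Theta-\Theta_0\|_F$.
\end{lemma}

\begin{proof}
Write $\Theta=D-L$. If $D_{jj}<1/c_2$, raising it to $1/c_2$ moves $\Theta_{jj}$ closer to $(\Theta_0)_{jj}$, which is at least $1/c_2$. We may thus assume $D\succeq I/c_2$, so that $A=\Sigma_0^{1/2}D\Sigma_0^{1/2}\succeq(c_1/c_2)I$.

We now refit $L$ by spectral truncation, as is customary in factor analysis \citep{Joreskog}. Let $N$ be the positive semi-definite approximation to $A-I$ of rank at most $r$ given by (T1), and put
\[
\Theta'=D-\Theta_0^{1/2}N\Theta_0^{1/2}=\Theta_0^{1/2}(A-N)\Theta_0^{1/2}.
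\]
Each eigenvalue of $A-N$ is either $1$ or an eigenvalue of $A$. So $\Theta'\succeq(c_1/c_2^2)I$ and $\Theta'\in\mathbf{F}^r$. By the optimality of $N$,
\[
c_1\|\Theta'-\Theta_0\|_F\le\|A-I-N\|_F\le\|A-I-\Sigma_0^{1/2}L\Sigma_0^{1/2}\|_F\le c_2\|\Theta-\Theta_0\|_F.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:edge}
Assume Conditions \ref{C1}, \ref{C2} and \ref{C4}, and let $n/2<p\le n$. There is a constant $\alpha>0$ such that, with probability tending to one, every solution $\hat\Theta=\hat D-\hat L$ of \eqref{eq:penalized} satisfies $S+\hat D^{-1}\succeq\alpha I$.
\end{lemma}

\begin{proof}
Let $s=\lfloor n/100\rfloor$, with $n\ge200$, and let $\hat r=\rank(\hat L)$.

\emph{Step 1: The selected rank is small.} The unconstrained minimizer of $f$ is $S^{-1}$, so $\tau(\hat r)-\tau(r_0)\le G$, where $G=f(\Theta_0)-f(S^{-1})\ge0$. With $\psi$ the digamma function, $E\log\chi_i^2=\log2+\psi(i/2)\ge\log i-2$. By (T3),
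\[
E(G)=-E\log|\Theta_0S|\le\sum_{i=1}^n\{\log(n/i)+2\}\le3n.
\]
On the other hand, $m=o(n)$, so Condition~\ref{C4} gives $\{\tau(\lfloor s/2\rfloor)-\tau(r_0)\}/n\to\infty$. By Markov's inequality, $\hat r\le s/2$ with probability tending to one.

\emph{Step 2: Small submatrices of $S$ are well conditioned.} This is the union bound of \citet{CT}. Let $\phi=0.16c_1$. By (T2) with $t=n^{1/2}/2$, a given $s\times s$ principal submatrix of $S$ has an eigenvalue below $\phi$ with probability at most $2e^{-n/8}$. There are at most $(en/s)^s\le e^{0.06n}$ such submatrices. So, with probability tending to one, all of them are $\succeq\phi I$ and, by (T2) again, $S\preceq9c_2I$.

\emph{Step 3: Few entries of $\hat D$ are large.} Work on the events of Steps 1 and 2. Let $h=400/\phi$ and $J=\{j\mid\hat D_{jj}>h\}$, and suppose that $J$ has at least $s$ elements. By Cauchy interlacing, $\hat D^{1/2}S\hat D^{1/2}$ has at least $s$ eigenvalues above $400$, and $S^{1/2}\hat DS^{1/2}$ has the same spectrum. By Weyl's inequality, the positive definite matrix $S^{1/2}\hat\Theta S^{1/2}$ has at least $s-\hat r\ge s/2$ such eigenvalues. Thus $\trace(\hat\Theta S)>200s\ge n$. But $\trace(\hat\Theta S)=p$, because $f(t\hat\Theta)$ is minimal at $t=1$. Hence $J$ has fewer than $s$ elements.

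Now split any vector as $x=y+z$, with $y$ supported on $J$ and $z$ on its complement, and let $q=x^{\T}(S+\hat D^{-1})x$. Then $\|z\|^2\le hq$, and
\[
\phi\|y\|^2\le y^{\T}Sy\le2x^{\T}Sx+2z^{\T}Sz\le(2+18c_2h)q.
\]
So $\|x\|^2\le\{h+(2+18c_2h)/\phi\}q$, as required.
\end{proof}

\end{document}
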